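\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Estimation in the Combined Latent and\\ Logistic Regression Model for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network model of Suh, Huo, Heim and Seversky, the matrix of edge logits is the sum of an intercept, a latent component of rank $k$, and a sparse component with $s$ ad-hoc links. Let $n$ be the number of nodes, and let the latent edge variances be at least of order $\rho$. The known error bound for the penalized likelihood is of order $(nk+s)/\rho^2$ in the worst case. We introduce a convex estimator whose mean squared error is $O((nk+s)/\rho)$. If each node carries at most $d$ ad-hoc links, the error improves to the order
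\[
\frac{nk}{\rho}+\min\Big\{\frac{s}{\rho},\frac{kd^2}{\rho^2}\Big\}.
\]
There is no logarithmic factor, the ad-hoc effects may be arbitrarily large, and the edge probabilities may be of different orders. The rate is minimax optimal up to universal constants when it is below $n^2$, $k^2\le n\rho$ and $d\ge\log n$. We also quantify the gain from ad-hoc effects of bounded size. Finally, we show that the penalized likelihood, tuned as its theory prescribes, can be inconsistent where the new estimator is consistent.
\end{abstract}

\section{Introduction}

Consider an undirected network on $n$ nodes, such as a network of papers linked by citations, with adjacency matrix $X$. Suh, Huo, Heim and Seversky \cite{suh} model the edges as independent variables with
\begin{equation}\label{eq:model}
\mathbb P(X_{ij}=1)=\mu(\alpha^*+L^*_{ij}+S^*_{ij}),\qquad \mu(x)=\frac{e^x}{1+e^x},\qquad i<j .
\end{equation}
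The low-rank matrix $L^*$ describes common topics. The sparse matrix $S^*$ describes ad-hoc links, which the topics do not explain. Suppose that the latent logits $\alpha^*+L^*_{ij}$ lie in $[-M,M]$, and put $\rho=e^{-M}$. In a citation network $\rho$ is very small, so the dependence of an error bound on $\rho$ matters as much as its dependence on $n$.

Our starting point is Theorem 4.1 of \cite{suh}, which concerns the likelihood with a nuclear norm penalty and an $L_1$ penalty. For rank $k$ and $s$ ad-hoc links, it bounds the squared Frobenius error by a multiple of
\begin{equation}\label{eq:old}
\frac{k\,\|X-P^*\|_{\op}^2}{\rho^2}+\frac{s}{\rho^2}+\kappa^2s .
\end{equation}
Here $P^*$ is the matrix of edge probabilities and $\kappa\ge n\|L^*\|_\infty$ is a spikiness parameter. When some large community is dense, $\|X-P^*\|_\op^2$ is of order $n$. We improve on \eqref{eq:old} in four ways.
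\begin{enumerate}
\item A different convex estimator has error $O((nk+s)/\rho)$. The term $\kappa^2s$ disappears, and neither a bound on the entries of $S^*$ nor a lower bound on the degrees is needed. The result also holds when an adversary changes $s$ pairs after seeing the graph.
\item Ad-hoc links cost less when they are spread over the nodes or are of moderate size. With at most $d$ of them per node, $s/\rho$ can be replaced by $kd^2/\rho^2$.
\item We prove lower bounds that match these rates, including the dependence on $\rho$.
\item A sharper analysis of the estimator in \cite{suh} could not give these rates. Under its prescribed tuning, its error can be of order at least $\min\{n/\rho^2,n^2\}$ already for $k=1$ and $s=0$.
\end{enumerate}

The closest earlier results are the following. For $S^*=0$, Ma, Ma and Yuan \cite{ma} obtain the order $nk\max\{\rho_{\max},n^{-1}\log n\}/\rho^2$, where $\rho_{\max}$ bounds the edge probabilities from above; their model also has degree parameters and covariates. Robin et al.\ \cite{robin,robin2} treat low-rank plus sparse parameters in exponential families. In our notation, Theorem 3 of \cite{robin} gives the order $(nk/\rho^2+s/\rho)$ up to logarithmic factors. It requires that $L^*$ vanish on the support of $S^*$ and that the curvature bound cover $S^*$, and its near-optimality treats the curvature as a constant. Cai, Li and Xia \cite{cai} analyze a non-convex method for low-rank plus sparse binary tensors, under spikiness and slice-wise sparsity and from a good initial point. In one-bit matrix completion \cite{davenport}, the gap between upper and lower bounds in the dependence on $M$ is pointed out in \cite{klms}. The recent analyses \cite{tian,dalavai} of logistic latent space models have no sparse component. For additive noise, where curvature plays no role, see \cite{agarwal,klt} for minimax results and \cite{hsu} for the use of row-wise sparsity. We are not aware of an earlier result that determines the risk in model \eqref{eq:model} as a function of $\rho$ and the sparse component.

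Several of our tools come from elsewhere. The nuclear norm is handled as in \cite{agarwal}. Our loss is a particular member of the family of proper composite losses \cite{reid}, and was suggested by the exponential loss of boosting \cite{fht}. Reducing the norm of a random matrix by modifying its heavy rows goes back to \cite{feige,llv}; see \cite{rebrova,jss} for i.i.d.\ entries of finite variance. We need a version for non-identically distributed entries. We prove it by counting walks, in the tradition of \cite{fk,seginer,bbk}.

Section \ref{sec:model} fixes the model and the notation, and Section \ref{sec:est} defines the estimator. Section \ref{sec:bound} states the upper and lower bounds. Section \ref{sec:comp} deals with computation, and Section \ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\section{Model Formulation}\label{sec:model}

Throughout, $n\ge2$, $M\ge1$ and $\rho=e^{-M}$. The matrices $X$ and $S^*$ are symmetric with zero diagonal. We write
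\[
\Gamma^*=\alpha^*\one\one^T+L^*,\qquad P=\mu(\Gamma^*),\qquad P^*=\mu(\Gamma^*+S^*),
\]
where $\mu$ acts entrywise. Thus $P$ contains the edge probabilities produced by the topics alone. The latent parameters range over the compact convex set
\[
\mathcal C=\big\{(\alpha,L):\ L\succcurlyeq0,\ L\one=0,\ \|\alpha\one\one^T+L\|_\infty\le M\big\}.
\]
Here $\|\cdot\|_\infty$ is the largest absolute entry. The operator, nuclear and Frobenius norms are $\|\cdot\|_\op$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The $j$th largest singular value is $\sigma_j(\cdot)$, and $\circ$ is the entrywise product. The letters $c,C,C_0,C_1$ denote positive universal constants. In particular, they never depend on $M$.

\section{Estimation}\label{sec:est}

The logistic loss has gradient noise of variance up to $1/4$, while its curvature can be as small as $\rho$. This mismatch produces the factor $\rho^{-2}$ in \eqref{eq:old}. We replace it by the loss
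\begin{equation}\label{eq:loss}
\phi(u)=\int_u^Mq(v)\,dv,\qquad
q(u)=\begin{cases}M+2-u,&0\le u\le M,\\ (M+2+u)\,e^{-u},&-M\le u\le0,\end{cases}
\end{equation}
evaluated at $u=Y_{ij}\Gamma_{ij}$, where $Y_{ij}=2X_{ij}-1$. It has three properties, which are verified in the Appendix.
\begin{enumerate}
\item Since $q(-u)=e^uq(u)$, its gradient at the true logit has mean zero.
\item It is $1$-strongly convex, and its gradient at the true logit has variance at most $4/\rho$.
\item Changing one edge contributes only $O(1/\rho)$ to the error bound.
\end{enumerate}
For a tuning parameter $\delta>0$, our estimator is
\begin{equation}\label{eq:est}
(\widehat\alpha,\widehat L)\in\mathop{\rm arg\,min}_{(\alpha,L)\in\mathcal C}\ \sum_{i\ne j}\phi\big(Y_{ij}(\alpha+L_{ij})\big)+\delta\|L\|_*,\qquad \widehat S=0 .
\end{equation}

The choice $\widehat S=0$ needs a comment. Each entry of $S^*$ affects a single bit of the data, and Theorem \ref{th:minimax}(iii) shows that no other choice improves the order of the Frobenius risk. The same choice is implicit in Theorem 4.1 of \cite{suh}. There the weight of the $L_1$ penalty exceeds $2\|X-P^*\|_\infty/n$, while every partial derivative of the loss is below $1/n$ in absolute value. Hence that estimate of $S^*$ also vanishes off the diagonal as soon as one residual satisfies $|X_{ij}-P^*_{ij}|\ge1/2$.

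\section{Non-asymptotic error bounds and their optimality}\label{sec:bound}

We make one assumption.

\begin{assumption}[Centered and bounded latent logits]\label{ass}
$(\alpha^*,L^*)\in\mathcal C$.
\end{assumption}

The centering is the identifiability assumption of \cite{suh}. Their strong convexity assumption, with modulus $\tau$, confines the feasible logits to the interval on which $\mu'\ge n\tau$. This is our bound with $\rho\asymp n\tau$. No separate spikiness condition is imposed. We use the two error measures
\[
e_0^2=\|(\widehat\alpha-\alpha^*)\one\one^T\|_F^2+\|\widehat L-L^*\|_F^2,\qquad
e^2=e_0^2+\|\widehat S-S^*\|_F^2 ,
\]
the second being the one in \cite{suh}. Finally, put $g_{ij}=M+2-|\Gamma^*_{ij}|\in[2,M+2]$.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{ass} holds, and let $S^*$ be arbitrary. Let $\Omega$ be any symmetric set of off-diagonal indices, possibly empty, and let the non-random parameter $\delta$ satisfy
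\[
\delta\ge C_0\Big(\sqrt{n/\rho}+D_\Omega\Big),\qquad
D_\Omega=\max_i\sum_{j:(i,j)\in\Omega}\min\Big\{g_{ij}\big(e^{|S^*_{ij}|}-1\big),\frac1\rho\Big\}.
\]
Then, for every $k=0,1,\dots,n$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\E\,e_0^2\le C\bigg[(k+1)\delta^2+\delta\sum_{j>k}\sigma_j(L^*)
+\sum_{(i,j)\notin\Omega}\min\Big\{g_{ij}^2(\cosh S^*_{ij}-1),\frac1\rho\Big\}\bigg].
\end{equation}
If an adversary who sees $X$ changes at most $N$ pairs before the estimator is computed, then \eqref{eq:main} holds with the additional term $CN/\rho$.
\end{theorem}

Take $\Omega=\emptyset$ and $\delta=C_0\sqrt{n/\rho}$, a choice that uses no knowledge of the rank or of $S^*$. If $L^*$ has rank at most $k$ and $S^*$ has at most $s$ non-zero pairs, then
\[
\E\,e_0^2\le C\,\frac{n(k+1)+s}{\rho}.
\]
In the setting of \cite{suh} one has $\|S^*\|_\infty\le2M$. Then $\|S^*\|_F^2$ is at most a constant times the last sum in \eqref{eq:main} with $\Omega=\emptyset$, so the same bounds hold for $e^2$. The approximation error also improves. An entry with $|S^*_{ij}|\le1$ costs $O(M^2|S^*_{ij}|^2)$, whereas the approximation term in \cite{suh} charges it $|S^*_{ij}|/\rho$.

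We turn to optimality. Let $\mathcal P=\mathcal P(k,s,d,b,\Lambda)$ consist of all $(\alpha^*,L^*,S^*)$ such that
\begin{itemize}
\item $(\alpha^*,L^*)\in\mathcal C$, $\operatorname{rank}L^*\le k$, and all entries of $\Gamma^*$ lie in $[-M,-M+\Lambda]$;
\item $S^*$ has at most $s$ non-zero pairs $\{i,j\}$, has at most $d$ non-zero entries in each row, and satisfies $\|S^*\|_\infty\le b$.
\end{itemize}
The values $\Lambda=2M$, $d=n-1$ and $b=\infty$ make the corresponding restrictions void. Define
\[
\beta=\min\Big\{e^b-1,\frac1\rho\Big\},\qquad
R=\frac{nk}{\rho}+\min\big\{s\beta,\ s\beta^2,\ kd^2\beta^2\big\}.
\]

\begin{theorem}\label{th:minimax}
Let $n\ge16$, $0<b\le\infty$ and $1\le\Lambda\le2M$. Let $k,d,s$ be integers with $1\le k\le n$, $1\le d\le n-1$ and $0\le s\le nd/2$.
\begin{enumerate}
\item[(i)] For a value of $\delta$ that depends only on the class, the estimator \eqref{eq:est} satisfies $\sup_{\mathcal P}\E\,e_0^2\le CR$ if $b\ge M$, and $\sup_{\mathcal P}\E\,e_0^2\le C\Lambda^2R$ for every $b$.
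\item[(ii)] If $k^2\le n\rho$ and $d\ge\log n$, then every estimator satisfies $\sup_{\mathcal P}\E\,e_0^2\ge c\min\{R,n^2\}$.
\item[(iii)] For finite $b$, both statements hold for $e^2$, with $2sb^2$ added to the upper bounds and $csb^2$ added to the lower bound.
\end{enumerate}
\end{theorem}

Under the conditions in (ii) and for $R\le n^2$, the minimax risk is thus determined up to universal constants in two cases. The first is that of large ad-hoc effects, $b\ge M$, with no restriction on $\Lambda$. It contains the setting of \cite{suh}, and there
\[
R\asymp\frac{nk}{\rho}+\min\Big\{\frac s\rho,\frac{kd^2}{\rho^2}\Big\}.
\]
So $nk$ ad-hoc links in arbitrary positions do not affect the rate for the latent component, and neither do $\sqrt{n\rho}$ such links at every node. The second case is that of latent probabilities of a common order, $\Lambda=O(1)$, with no restriction on $b$. In the remaining cases the bounds differ by a factor of at most $C\log^2(1/\rho)$.

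The condition $d\ge\log n$ can be dropped when $n\rho\ge\log^2n$, because $R\le 2nk/\rho$ for smaller $d$. Some condition on $k$ is necessary. Indeed $\tr L^*\le2Mn$, so \eqref{eq:main} with $k=0$ shows that the contribution of the latent component never exceeds $C(n/\rho+Mn\sqrt{n/\rho})$.

The last result shows why we changed the estimator. In its example $\|X-P^*\|_\infty\ge1/2$, so the estimator in Theorem 4.1 of \cite{suh} has no sparse part off the diagonal. The condition on $\lambda$ is their condition on the nuclear norm penalty, multiplied by $n$.

\begin{proposition}\label{prop}
Let $n$ be even and let $z\in\{\pm1\}^n$ satisfy $z^T\one=0$. Take $\alpha^*=-M/2$, $L^*=(M/2)zz^T$ and $S^*=0$. With probability at least $1-32\rho/n$, the following holds for every $\lambda\ge2\|X-P^*\|_\op$. Any minimizer of
\[
\sum_{i,j}\big\{\log(1+e^{\alpha+L_{ij}})-X_{ij}(\alpha+L_{ij})\big\}+\lambda\|L\|_*
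\]
over $\mathcal C$, or over a larger set of pairs with $L=L^T$ and $L\one=0$, has $e_0^2\ge c\min\{n/\rho^2,n^2\}$. The same is true if the diagonal terms are omitted from the sum.
\end{proposition}

For $n^{-1}\ll\rho\le n^{-1/2}$, the average squared error per entry of this estimator stays bounded away from zero, while that of \eqref{eq:est} tends to zero.

\section{Computation}\label{sec:comp}

Problem \eqref{eq:est} is convex, and as in \cite{suh} it can be solved by ADMM \cite{boyd}. In the variable $\Gamma=\alpha\one\one^T+L$, split the objective into two parts. The first is the loss with the constraint $\|\Gamma\|_\infty\le M$. Its proximal operator solves one scalar convex problem for each pair. The second is $\delta\tr L$ with the constraints $L\succcurlyeq0$ and $L\one=0$. With step size $\eta$, its proximal operator sends a symmetric matrix $Z$ to
\[
\alpha=n^{-2}\one^TZ\one,\qquad L=(JZJ-\eta\delta I)_+,\qquad J=I-n^{-1}\one\one^T,
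\]
where $(\cdot)_+$ sets the negative eigenvalues to zero. High accuracy is not needed. By the proof of Lemma \ref{le:det}, a feasible point whose objective is within $n/\rho$ of the minimum still satisfies Theorem \ref{th:main}.

\section{Discussion}\label{sec:disc}

We have determined how much ad-hoc links of arbitrary size cost in the estimation of the latent component, and we have given a convex estimator that pays no more. Several questions remain.

First, when $b<M$ and $\Lambda$ is large, our bounds differ by the factor $\Lambda^2$. We have not closed this gap. Second, the estimator uses the bound $M$, and the term $kd^2\beta^2$ is attained by a tuning that depends on $d$ and $b$. Data-driven choices would be useful, and the numerical behaviour of the method has not been studied. Third, Proposition \ref{prop} says nothing about penalties smaller than those allowed in \cite{suh}. Last, our results concern Frobenius error. They do not address which of the observed edges are ad-hoc.

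\section{Appendix}

Section \ref{app:pre} collects elementary facts. Section \ref{app:det} proves a deterministic bound, in which $X$ may be replaced by any weighted graph $A$ at a price for each change. Section \ref{app:clip} gives two lemmas that produce a good $A$. The graph $A$ is used only in the analysis. The last three sections prove the results of Section \ref{sec:bound}.

\subsection{Preliminary}\label{app:pre}

The function $q$ in \eqref{eq:loss} is positive and continuous, and $q(-u)=e^uq(u)$. We have $q'(u)=-1$ for $u>0$ and $q'(u)=-(M+1+u)e^{-u}\le-1$ for $u<0$. Hence, for $u$ and $u+z$ in $[-M,M]$,
\begin{equation}\label{eq:sc}
\phi(u)-\phi(u+z)+z^2/2\le q(u)z .
\end{equation}
Define $W=(w_{ij})$ by $w_{ii}=0$ and
\[
w_{ij}=q(\Gamma^*_{ij})+q(-\Gamma^*_{ij})=g_{ij}\big(1+e^{|\Gamma^*_{ij}|}\big),\qquad i\ne j .
\]
For $x\ge0$ and $\ell=1,2,3$, the quantity $(2+x)^\ell e^{-x}$ is at most $2$, $4$ and $10$ respectively. Taking $x=M-|\Gamma^*_{ij}|$ gives, for $i\ne j$,
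\begin{equation}\label{eq:w}
w_{ij}\le\frac4\rho,\qquad g_{ij}w_{ij}\le\frac8\rho,\qquad g_{ij}^2w_{ij}\le\frac{20}\rho,\qquad
w_{ij}^2\,\mu'(\Gamma^*_{ij})=g_{ij}^2e^{|\Gamma^*_{ij}|}\le\frac4\rho .
\end{equation}
Recall that $\mu'=\mu(1-\mu)$ and $\mu'(\theta+x)\le e^{|x|}\mu'(\theta)$. Since $w_{ij}\mu'(\Gamma^*_{ij})\le g_{ij}$, integration gives
\begin{equation}\label{eq:bias}
w_{ij}|P^*_{ij}-P_{ij}|\le g_{ij}\big(e^{|S^*_{ij}|}-1\big).
\end{equation}

The next lemma is the standard decomposability argument; see \cite{agarwal}.

\begin{lemma}\label{le:nuc}
Let $L$ be symmetric with $L\one=0$, and put $\Delta=\alpha\one\one^T+L-\Gamma^*$. If $\|G\|_\op\le\delta$, then for every $k$,
\[
\langle G,\Delta\rangle+\delta\big(\|L^*\|_*-\|L\|_*\big)\le\delta\sqrt{8k+1}\,\|\Delta\|_F+2\delta\sum_{j>k}\sigma_j(L^*).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the orthogonal complement of $k$ leading eigenvectors of $L^*$. Put $\Delta_2=\Pi(L-L^*)\Pi$ and $\Delta_1=L-L^*-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2k$ and $\|\Delta_1\|_F\le\|L-L^*\|_F$. The nuclear norm is additive on matrices with orthogonal row and column spaces, so
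\[
\|L\|_*\ge\|L^*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*-2\sum_{j>k}\sigma_j(L^*).
\]
Also $\langle G,\Delta\rangle\le\delta(n|\alpha-\alpha^*|+\|\Delta_1\|_*+\|\Delta_2\|_*)$. By centering, $\|\Delta\|_F^2=n^2(\alpha-\alpha^*)^2+\|L-L^*\|_F^2$. The Cauchy--Schwarz inequality then gives $n|\alpha-\alpha^*|+2\|\Delta_1\|_*\le\sqrt{8k+1}\,\|\Delta\|_F$, and the claim follows.
\end{proof}

\subsection{A deterministic error bound}\label{app:det}

\begin{lemma}\label{le:edit}
Let $\theta^*,\theta\in[-M,M]$, $x\in\{0,1\}$ and $a\in[0,1]$. Put $y=2x-1$, $t=|\theta^*|$, $g=M+2-t$ and $w=g(1+e^t)$. Then
\[
\phi(y\theta^*)-\phi(y\theta)+\tfrac12(\theta-\theta^*)^2\le w\big(a-\mu(\theta^*)\big)(\theta-\theta^*)+4gw|x-a| .
\]
\end{lemma}

\begin{proof}
The right side is affine in $a\in[0,1]$, so it suffices to treat $a=x$ and $a=1-x$. Put $u=y\theta^*$ and $z=y(\theta-\theta^*)$. From $w=q(u)+q(-u)$ and $q(-u)=e^uq(u)$ we get
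\[
w\big(x-\mu(\theta^*)\big)=yq(u),\qquad w\big(1-x-\mu(\theta^*)\big)=-yq(-u).
\]
The case $a=x$ is therefore \eqref{eq:sc}. For $a=1-x$ we must show that
\[
T:=\phi(u)-\phi(u+z)+z^2/2+q(-u)z\le4gw .
\]
By \eqref{eq:sc}, $T\le wz$, which settles the case $z\le g$. If $u\ge0$, then $z\le M-t\le g$. It remains to consider $u=-t$ and $g<z\le M+t$. Since $g\ge2$, both $z$ and $M+2$ are at most $g+2t\le g(1+t)$. Moreover $\phi\ge0$, $q(t)=g$, and integration gives $\phi(-t)\le(g+1)e^t+(M+2)^2/2$. Using $(1+t)^2\le2e^t$, we obtain
\[
T\le(g+1)e^t+g^2(1+t)^2+g^2(1+t)\le4g^2e^t\le4gw .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:det}
Suppose that Assumption \ref{ass} holds, and compute \eqref{eq:est} from an arbitrary adjacency matrix $X$. Let $A\in[0,1]^{n\times n}$ and $H\in\mathbb R^{n\times n}$ satisfy $\|W\circ(A-P)-H\|_\op\le\delta$. Then, for every $k$,
\[
e_0^2\le8\Big[(8k+1)\delta^2+\delta\sum_{j>k}\sigma_j(L^*)+\|H\|_F^2+2\sum_{i\ne j}g_{ij}w_{ij}|X_{ij}-A_{ij}|+M^2n\Big].
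\]
\end{lemma}

\begin{proof}
Let $\Delta=\widehat\alpha\one\one^T+\widehat L-\Gamma^*$, so that $e_0^2=\|\Delta\|_F^2$. Let $G=W\circ(A-P)-H$. Sum Lemma \ref{le:edit} over $i\ne j$, and use that the objective at $(\widehat\alpha,\widehat L)$ is at most the objective at $(\alpha^*,L^*)$. Since $|\Delta_{ii}|\le2M$, this gives
\[
\tfrac12\|\Delta\|_F^2\le\langle G,\Delta\rangle+\delta\big(\|L^*\|_*-\|\widehat L\|_*\big)+\langle H,\Delta\rangle+4\sum_{i\ne j}g_{ij}w_{ij}|X_{ij}-A_{ij}|+2M^2n .
\]
Apply Lemma \ref{le:nuc}. Then use $x\|\Delta\|_F\le2x^2+\|\Delta\|_F^2/8$ for $x=\delta\sqrt{8k+1}$ and for $x=\|H\|_F$, and rearrange.
\end{proof}

\subsection{Two lemmas on clipped random matrices}\label{app:clip}

The first lemma says that heavy rows can be clipped at a total price of order $n/\rho$.

\begin{lemma}\label{le:clip}
Let $r\in\{1,2\}$ and $D\ge0$. Let $V$ be a symmetric random matrix with independent entries above the diagonal. Suppose that $V_{ij}\in\{0,w_{ij}\}$ and $\sum_j\E V_{ij}^r\le D$ for every $i$. Then there is a symmetric matrix $\overline V$, which is a function of $V$, such that
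\[
0\le\overline V_{ij}\le V_{ij},\qquad \max_i\sum_j\overline V_{ij}^{\,r}\le2D,\qquad
\E\sum_{i,j}g_{ij}(V_{ij}-\overline V_{ij})\le\frac{72n}\rho .
\]
\end{lemma}

\begin{proof}
We may assume that $D>0$. Let $F_i(t)=\sum_j\min\{V_{ij},t\}^r$, and let $t_i$ be the largest $t\in[0,4/\rho]$ with $F_i(t)\le2D$. The matrix $\overline V_{ij}=\min\{V_{ij},t_i,t_j\}$ has the first two properties.

Fix $i$ and $t\in(0,4/\rho]$, and write $F=F_i(t)$. Then $\E F\le D$ and $\operatorname{Var}F\le t^rD$. If $t>t_i$, then $F>2D$, so $F-\E F\ge\max\{F/2,D\}$ and $F\le2(F-\E F)^2/D$. The number of $j$ with $V_{ij}>t$ is at most $F/t^r$. Therefore
\[
\E\Big[1_{\{t>t_i\}}\,\#\{j:V_{ij}>t\}\Big]\le\frac{2\operatorname{Var}F}{Dt^r}\le2 .
\]
If $V_{ij}>t$, then $w_{ij}>t$, and \eqref{eq:w} gives $g_{ij}\le\sqrt{20/(\rho t)}$. Hence
\[
\E\sum_jg_{ij}(V_{ij}-t_i)_+=\int_0^{4/\rho}\E\sum_jg_{ij}1_{\{t_i<t<V_{ij}\}}\,dt
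\le\int_0^{4/\rho}2\sqrt{\frac{20}{\rho t}}\,dt\le\frac{36}\rho .
\]
To finish, sum over $i$ and use $V_{ij}-\overline V_{ij}\le(V_{ij}-t_i)_++(V_{ij}-t_j)_+$.
\end{proof}

The second lemma bounds the norm after clipping. The clipped entries need not be independent.

\begin{lemma}\label{le:walk}
Let $V$ be a symmetric nonnegative random matrix with zero diagonal and independent entries above the diagonal, with $\E V_{ij}^2\le\nu$. Let $\overline V$ be a symmetric matrix, which is a function of $V$, with $0\le\overline V_{ij}\le V_{ij}$ and $\max_i\sum_j\overline V_{ij}^{\,2}\le2n\nu$. Let $\varepsilon$ be a symmetric matrix of independent uniform signs, independent of $V$. Then, for $p=\lceil\log n\rceil$,
\[
\E\|\varepsilon\circ\overline V\|_\op^{2p}\le(C_1n\nu)^p .
\]
\end{lemma}

\begin{proof}
For bounded $n$ the claim follows from $\|\overline V\|_F^2\le2n^2\nu$. We may therefore assume that $(p+1)^2/n\le e^{-p/2}$. For an edge $f=\{i,j\}$ of the complete graph, put $a_f=\overline V_{ij}^{\,2}/(2n\nu)$ and $\xi_f=V_{ij}^2/(2n\nu)$. The numbers $a_f$ at any vertex sum to at most one. Also $a_f\le\xi_f$, the $\xi_f$ are independent, and $\E\xi_f\le1/n$.

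Averaging over the signs shows that $(2n\nu)^{-p}\,\E_\varepsilon\tr(\varepsilon\circ\overline V)^{2p}$ is the total weight of the closed walks of length $2p$ that traverse every edge an even number of times. Here the weight of a walk has one factor $a_f$ for each odd-numbered traversal of $f$, that is, for the first, the third, and so on. Each step of such a walk is of one of four types:
\begin{enumerate}
\item[(a)] the first traversal of an edge, arriving at a new vertex;
\item[(b)] the first traversal of an edge, arriving at a vertex visited before;
\item[(c)] a later odd-numbered traversal;
\item[(d)] an even-numbered traversal.
\end{enumerate}
The \emph{skeleton} of the walk consists of three items: the sequence of types; the rooted labelled tree formed by the steps of type (a), with the children of each vertex ordered by time of discovery; and the ordered list of directed steps of type (b). Suppose that the tree has $v$ vertices and the list has $\ell$ items. Then $v\le p+1$, and the walk uses exactly $v-1+\ell$ distinct edges. There are at most $4^{v-1}$ unlabelled ordered rooted trees on $v$ vertices. So the number of skeletons with given $v$ and $\ell$ is at most
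\[
4^{2p}\cdot4^{v-1}n^v\cdot v^{2\ell}.
\]

Fix a skeleton and an initial segment of a walk with this skeleton, and consider the next step. If it is of type (a) or (b), it is determined. If it is of type (c), the factors $a_f$ of its possible choices sum to at most one. If it is of type (d), it must use an edge that has so far been traversed an odd number of times. In the graph formed by these edges, only the root and the current vertex can have odd degree. This graph is thus an edge-disjoint union of cycles and at most one path, which ends at the current vertex. Edge-disjoint cycles are linearly independent in the cycle space of the graph of the walk, which has dimension $\ell$. So there are at most $\ell$ cycles, and the step has at most $2\ell+1$ choices.

There are $p$ steps of type (d). Summing over the steps from the last to the first, we find that the walks with a given skeleton have total weight at most $(2\ell+1)^p\prod_f\xi_f$, where the product is over the edges of the skeleton. The expectation of this product is at most $n^{-(v-1+\ell)}$. Consequently
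\[
\frac{\E\tr(\varepsilon\circ\overline V)^{2p}}{(2n\nu)^p}
\le2n\,64^p\sum_{\ell\ge0}\Big(\frac{(p+1)^2}{n}\Big)^{\ell}(2\ell+1)^p
\le2n\,512^p\sum_{\ell\ge0}e^{-p\ell/4}\le10\,(512e)^p .
\]
We used $2\ell+1\le8e^{\ell/4}$ and $n\le e^p$. The trace dominates $\|\varepsilon\circ\overline V\|_\op^{2p}$, so the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We construct matrices $A$ and $H$ for Lemma \ref{le:det}. Diagonal entries play no role, because $w_{ii}=0$. Split the off-diagonal indices outside $\Omega$ into the set $\Omega_0$, where $|S^*_{ij}|\le1$, and the set $\Omega_1$, where $|S^*_{ij}|>1$. Let $P^0$ equal $P^*$ on $\Omega_0$ and $P$ elsewhere. Using independent uniform variables $U_{ij}=U_{ji}$, realize $X$ together with a reference graph $X^0$ as
\[
X_{ij}=1_{\{U_{ij}\le P^*_{ij}\}},\qquad X^0_{ij}=1_{\{U_{ij}\le P^0_{ij}\}} .
\]
Let $\psi_{ij}$ denote the summand in the last term of \eqref{eq:main}, and put $H=W\circ(P^0-P)$. We have $(e^x-1)^2\le2e(\cosh x-1)$ for $0\le x\le1$, and $e^x-1\le4(\cosh x-1)$ for $x\ge1$. Together with \eqref{eq:w} and \eqref{eq:bias}, this gives
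\begin{equation}\label{eq:H}
\|H\|_F^2\le C\sum_{\Omega_0}\psi_{ij},\qquad
\E\sum_{\Omega_1}g_{ij}w_{ij}|X_{ij}-X^0_{ij}|\le C\sum_{\Omega_1}\psi_{ij}.
\end{equation}

\emph{Step 1: the reference graph.} Let $X'$ be an independent copy of $X^0$, and put $V_{ij}=w_{ij}|X^0_{ij}-X'_{ij}|$. By symmetry, $W\circ(X^0-X')=\varepsilon\circ V$ with signs as in Lemma \ref{le:walk}; where $V_{ij}=0$ we draw a fresh sign. By \eqref{eq:w},
\[
\E V_{ij}^2=2w_{ij}^2P^0_{ij}(1-P^0_{ij})\le2e\,w_{ij}^2\,\mu'(\Gamma^*_{ij})\le\nu:=22/\rho .
\]
Let $\overline V$ be given by Lemma \ref{le:clip} with $r=2$ and $D=n\nu$. Define
\[
A^0_{ij}=P^0_{ij}+w_{ij}^{-1}\,\E\big[\varepsilon_{ij}\overline V_{ij}\,\big|\,X^0\big].
\]
Whenever $V_{ij}\ne0$, the sign $\varepsilon_{ij}$ equals $2X^0_{ij}-1$, which is fixed given $X^0$. Moreover $\E[\varepsilon_{ij}V_{ij}\mid X^0]=w_{ij}(X^0_{ij}-P^0_{ij})$. It follows that $A^0_{ij}$ lies between $P^0_{ij}$ and $X^0_{ij}$, and that $w_{ij}|X^0_{ij}-A^0_{ij}|=\E[V_{ij}-\overline V_{ij}\mid X^0]$. Thus
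\begin{equation}\label{eq:A0}
\E\sum_{i\ne j}g_{ij}w_{ij}|X^0_{ij}-A^0_{ij}|\le72n/\rho .
\end{equation}
By Jensen's inequality and Lemma \ref{le:walk}, $\E\|W\circ(A^0-P^0)\|_\op^{2p}\le(C_1n\nu)^p$. By Markov's inequality, the event
\[
\mathcal E=\big\{\|W\circ(A^0-P^0)\|_\op^2\le eC_1n\nu\big\}
\]
has probability at least $1-e^{-p}\ge1-1/n$.

\emph{Step 2: the ad-hoc links in $\Omega$.} Put $B_{ij}=w_{ij}|X_{ij}-X^0_{ij}|$ on $\Omega$, and $B_{ij}=0$ elsewhere. By \eqref{eq:w} and \eqref{eq:bias}, each row sum of $\E B$ is at most $4D_\Omega$. Let $\overline B$ be given by Lemma \ref{le:clip} with $r=1$ and $D=4D_\Omega$. Obtain $A_{ij}\in[0,1]$ by moving $A^0_{ij}$ towards $X_{ij}$ by the distance $\min\{\overline B_{ij}/w_{ij},\,|X_{ij}-A^0_{ij}|\}$. The symmetric matrix $W\circ(A-A^0)$ has absolute row sums at most $8D_\Omega$, and hence operator norm at most $8D_\Omega$. On $\mathcal E$, for $C_0$ large enough,
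\[
\|W\circ(A-P)-H\|_\op=\|W\circ(A-P^0)\|_\op\le\sqrt{eC_1n\nu}+8D_\Omega\le\delta .
\]

\emph{Step 3: the price of the changes.} Since $\overline B_{ij}\le w_{ij}|X_{ij}-X^0_{ij}|$,
\[
w_{ij}|X_{ij}-A_{ij}|=\big(w_{ij}|X_{ij}-A^0_{ij}|-\overline B_{ij}\big)_+
\le w_{ij}|X^0_{ij}-A^0_{ij}|+\big(w_{ij}|X_{ij}-X^0_{ij}|-\overline B_{ij}\big).
\]
The last bracket equals $B_{ij}-\overline B_{ij}$ on $\Omega$ and vanishes on $\Omega_0$. By \eqref{eq:H}, \eqref{eq:A0} and Lemma \ref{le:clip},
\[
\E\sum_{i\ne j}g_{ij}w_{ij}|X_{ij}-A_{ij}|\le\frac{144n}\rho+C\sum_{\Omega_1}\psi_{ij}.
\]
On $\mathcal E$ we apply Lemma \ref{le:det}. Outside $\mathcal E$ we use $e_0^2\le4M^2n^2$, which contributes at most $4M^2n$ to the expectation. Since $M^2n\le n/\rho\le C\delta^2$, this proves \eqref{eq:main}.

If $N$ pairs are changed afterwards, we keep the same $A$ and $H$ and apply Lemma \ref{le:det} to the changed graph. By \eqref{eq:w}, the sum $\sum_{i\ne j} g_{ij}w_{ij}|X_{ij}-A_{ij}|$ grows by at most $16N/\rho$. \qed

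\subsection{Proof of Theorem \ref{th:minimax}}

\emph{Upper bounds.} On $\mathcal P$ we have $g_{ij}\le2+\Lambda\le3\Lambda$. Also $\cosh b-1\le\min\{e^b-1,(e^b-1)^2\}$. With $\Omega=\emptyset$ and $\delta=C_0\sqrt{n/\rho}$, Theorem \ref{th:main} gives
\[
\E\,e_0^2\le C\big(nk/\rho+\Lambda^2s\min\{\beta,\beta^2\}\big).
\]
If $\Omega$ is the support of $S^*$, then $D_\Omega\le3\Lambda d\beta$. The choice $\delta=C_0(\sqrt{n/\rho}+3\Lambda d\beta)$ then gives
\[
\E\,e_0^2\le C\big(nk/\rho+\Lambda^2kd^2\beta^2\big).
\]
We use whichever value of $\delta$ gives the smaller bound. If $b\ge M$, then $\beta\ge1/(2\rho)\ge1$. In this case we bound both minima in Theorem \ref{th:main} by $1/\rho\le2\beta$, and the same argument applies without the factors $\Lambda$. This proves (i). The upper bounds in (iii) follow from $\|S^*\|_F^2\le2sb^2$.

For the lower bounds we use Assouad's lemma in the following form \cite[Chapter 2]{tsybakov}. Suppose that a family of parameters is indexed by $\{\pm1\}^K$, and that each sign determines its own block of coordinates, the blocks being disjoint. Suppose that the two values of each block are at squared distance at least $\omega$, and that laws whose indices differ in one sign are at total variation distance at most $1/2$. Then the minimax squared error is at least $cK\omega$. We give three constructions, all with latent logits in $[-M,-M+1]$. The largest of the resulting bounds is at least their average, which yields (ii) and (iii).

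\medskip
\emph{The term $nk/\rho$.} Let $m=\lfloor n/4\rfloor$. Since $k\le\sqrt n\le n/4$, we can split $\{1,\dots,m\}$ into $k$ groups of sizes between $m/(2k)$ and $2m/k$. For $\xi_1,\dots,\xi_m\in\{\pm1\}^k$, define $F=[f_1,\dots,f_n]\in\mathbb R^{k\times n}$ as follows. If $j\le m$ lies in group $l$, then $f_j$ is $\sqrt k$ times the $l$th unit vector. Next, $f_{m+i}=\xi_i$ for $i\le m$, and $f_{2m+j}=-f_j$ for $j\le2m$. The remaining columns are zero. Take
\[
\alpha^*=-M+\tfrac12,\qquad L^*=hF^TF,\qquad S^*=0,\qquad h=\frac1{10\sqrt{n\rho}} .
\]
Then $L^*\one=0$ and $\|L^*\|_\infty\le hk\le1/10$, so these parameters belong to $\mathcal P$.

Changing one sign $\xi_{il}$ changes $L^*$ by at most $8(8m+4m)h^2\le24nh^2$ in squared Frobenius norm. On $[-M,-M+1]$ we have $\mu'\le e\rho$. The Kullback--Leibler divergence between the two laws is therefore at most $(e\rho/4)\cdot24nh^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The sign $\xi_{il}$ determines the block of entries $L^*_{m+i,j}=h\sqrt k\,\xi_{il}$ with $j$ in group $l$. Its two values are at squared distance at least $2mh^2$. Assouad's lemma gives the lower bound $ckm^2h^2$, which is of order $nk/\rho$.

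\medskip
\emph{The term due to the ad-hoc links.} Assume that $s\ge1$. Put
\[
b'=\min\{b,M\},\qquad h_0=\min\{b',\tfrac12\},\qquad h=10^{-4}h_0,\qquad x=\beta/h_0\ge1,
\]
and
\[
m_0=\min\{dx,\sqrt{sx},n\},\qquad m=\max\{2,2\lfloor m_0/2\rfloor\},\qquad
r=\big\lfloor\min\{k,\ sx/m_0^2,\ n/m\}\big\rfloor .
\]
Then $m_0/2\le m\le2m_0$, $1\le r\le k$ and $rm\le n$. Considering the three possible values of $m_0$ and using $s\le nd$, we get
\begin{equation}\label{eq:rm}
rm^2\ge\tfrac18\min\{km_0^2,\ sx,\ nm_0\}\ge\tfrac18\min\{kd^2x^2,\ sx,\ n^2\}.
\end{equation}
Choose $r$ disjoint sets of $m$ nodes. Let $u_l$ be a vector with entries $\pm1$ on the $l$th set, zeros elsewhere, and $u_l^T\one=0$. We compare the two latent components
\[
L^{(0)}=0,\qquad L^{(1)}=h\sum_{l=1}^ru_lu_l^T,
\]
both with $\alpha^*=-M+h$. Their squared distance is $rm^2h^2$.

We now choose $S^*$ at random so as to hide the difference. For a pair inside one of the sets, the two latent logits are $\theta$ and $\theta+h$ in some order, where $\theta\in\{-M,-M+h\}$. Under the hypothesis with the larger logit, put $S^*_{ij}=0$. Under the other, put $S^*_{ij}=b'$ with probability
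\[
\pi=\frac{\mu(\theta+h)-\mu(\theta)}{\mu(\theta+b')-\mu(\theta)}\le1,
\]
and $S^*_{ij}=0$ otherwise, independently over the pairs. All other entries of $S^*$ are zero. The marginal law of $X$ is then exactly the same under the two hypotheses.

The numerator of $\pi$ is at most $e\rho h$. Since $e^{b'}-1\ge\beta/2$ and $\theta+b'\le1/2$, the denominator satisfies
\[
\frac{e^\theta(e^{b'}-1)}{(1+e^\theta)(1+e^{\theta+b'})}\ge\frac{\rho\beta}{12}.
\]
So $\pi\le33h/\beta\le e^{-4}/(2x)$. The expected number of non-zero pairs is at most $rm^2e^{-4}/(4x)\le e^{-4}s$. The expected number of non-zero entries in a row is at most $me^{-4}/(2x)\le e^{-4}d$. Apply Markov's inequality to the total and Chernoff's inequality to each row. Under either hypothesis, the parameter falls outside $\mathcal P$ with probability at most
\[
e^{-4}+ne^{-3d}\le1/10 .
\]
Condition both priors on $\mathcal P$. The two marginal laws of $X$ are then at total variation distance at most $1/5$, and Le Cam's two-hypothesis bound gives a risk of at least $rm^2h^2/10$. By \eqref{eq:rm}, this is at least
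\[
c\min\{kd^2\beta^2,\ s\beta h_0,\ n^2h_0^2\}.
\]
If $b\ge1/2$, then $h_0=1/2$. If $b<1/2$, then $h_0\le\beta\le2h_0$, and $s\beta h_0\le n^2h_0^2$. In both cases the risk is at least a constant times $\min\{kd^2\beta^2,s\beta,s\beta^2,n^2\}$.

\medskip
\emph{The term $sb^2$.} Since $s\le nd/2$ and $d\le n-1$, there is a graph with $s$ edges and degrees at most $d$. Take $\alpha^*=-M$ and $L^*=0$. Let $S^*_{ij}\in\{b'-b,\,b'\}$ on the edges of this graph, and $S^*_{ij}=0$ elsewhere. Both values give an edge probability of at most $1/2$, so changing one of them changes the law by at most $1/2$ in total variation. Assouad's lemma gives $\sup_{\mathcal P}\E\|\widehat S-S^*\|_F^2\ge csb^2$. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $Q=(\one\one^T-zz^T)/2$ be the indicator matrix of the pairs that join the two groups, so that $\Gamma^*=-MQ$. Let $f(\Gamma)$ denote the sum in the statement. Its gradient at $\Gamma^*$ is $-G$, where $G$ is $X-P^*$ or the off-diagonal part of this matrix. In both cases $\|G\|_\op\le\lambda$.

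Each row of $X-P^*$ has $n/2$ entries of absolute value $1/2$, so $\lambda\ge\sqrt{n/2}$. The variable $\langle G,Q\rangle$ has mean zero and variance at most $n^2\rho$. By Chebyshev's inequality, with probability at least $1-32\rho/n$,
\[
|\langle G,Q\rangle|\le\frac n4\sqrt{n/2}\le\frac{\lambda n}4 .
\]
We work on this event. Put $t=\min\{1,\lambda/(8\rho n)\}$. The matrix $\Gamma^*+tQ$ is feasible, and its latent component has nuclear norm $\|L^*\|_*-nt/2$. By Taylor's formula,
\[
f(\Gamma^*+tQ)-f(\Gamma^*)\le\lambda nt/4+\rho n^2t^2\le3\lambda nt/8 .
\]
Let $\Gamma^*+\Delta$ be a minimizer, with latent component $L$. By convexity, $f(\Gamma^*+\Delta)-f(\Gamma^*)\ge-\langle G,\Delta\rangle$. Comparing the objective at $\Gamma^*+\Delta$ and at $\Gamma^*+tQ$, and then using Lemma \ref{le:nuc} with $k=1$, we get
\[
\frac{\lambda nt}8\le\langle G,\Delta\rangle+\lambda\big(\|L^*\|_*-\|L\|_*\big)\le3\lambda\|\Delta\|_F .
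\]
Hence $e_0^2=\|\Delta\|_F^2\ge(nt/24)^2\ge c\min\{n^2,n/\rho^2\}$. \qed

\end{document}
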